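# Asymptotically Optimal Flexibility in Large Loss Systems without Pre-emption

Claude

*Autonomous unpublished manuscript*

We study the choice of flexible servers for a loss system in which a customer cannot be moved once service has begun. Arrivals are Poisson, all customer types share one service-time distribution, and the cost of a server is affine in its skills. With pre-emption, submodularity implies that resources of similar flexibility are optimal. We show that this fails without pre-emption. In the limit of many types, high volumes and high service levels, we find the leading constant of the least safety cost over all routing policies and all portfolios with at most $k\ge2$ skills per server. For exponential service and a premium $\delta$ per additional skill, the constant is $\sqrt{\delta^2+2\delta(1-\delta)/k}$, and the best portfolio of similar flexibility has $1/\sqrt\delta$ times the optimal safety cost. The optimum is reached by dedicated servers and a small, highly flexible reserve. For symmetric exponential systems with enough types and volume, we also show that at any fixed loss penalty above the cost of service, the ratio is unbounded as $\delta\to0$.

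*Key words:* Flexibility, loss systems, non-pre-emptive routing, square-root staffing

## 1. Introduction

A firm that serves $n$ types of customers must decide how many servers to employ and which skills to give them. Since Jordan and Graves (1995), the usual answer has been that a little flexibility, evenly spread, is enough. Bassamboo, Randhawa and Van Mieghem (2010) showed that symmetric newsvendor networks need at most two adjacent levels of flexibility. The same authors (2012) proved that *tailored pairing*, which uses only dedicated and two-skill resources, is asymptotically optimal in symmetric queueing systems whose capacities are processing rates. Wallace and Whitt (2005) found by simulation that call centers with two skills per agent perform almost as well as fully flexible ones.

Bassamboo, Chu and Randhawa (2013) gave a general reason for such findings. The set of demands that a resource can process is a submodular correspondence of its skills. Hence, under affine costs, some optimal portfolio has *similar flexibility*: whenever the skills of one of its resources contain those of another, the two differ by at most one skill. This argument covers queueing systems with pre-emption. Its authors suggested, citing Atar (2005), that the conclusion may also apply to large systems without pre-emption. However, Atar's equivalence theorem requires every activity to carry a positive fraction of the load, and he argues heuristically that it fails for activities of square-root size. This is the natural size of a flexible pool when flexibility is costly (see also Chen and Dong, 2024). To our knowledge, the optimal portfolio for a many-server system with many types and no pre-emption has not been identified.

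We solve this problem asymptotically for loss systems, optimizing over the portfolio and the routing policy together. Our main result, Theorem 1, is a square-root staffing law for many types, high volumes and high service levels. Its constant is explicit for every service-time distribution and every limit $k\ge2$ on the number of skills. In this regime the pre-emptive model predicts the optimal cost correctly, but the portfolios that it recommends cannot achieve that cost. Theorem 2 treats symmetric exponential systems with a fixed loss penalty and cheap flexibility. There the pre-emptive model is wrong about the order of the cost as well.

Section 2 introduces the function that gives the constant. Section 3 presents the model and the results, and Section 4 discusses their limits. All proofs are in the Appendix.

**Notation.** For $r\in\{0,1\}^n$, we write $|r|=\sum_i r_i$. We use $x^+=\max(x,0)$ and $x^-=(-x)^+$, and write $f\sim g$ if $f/g\to1$.

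## 2. Standby and Recall

Let service times be positive, with mean one and tail distribution $\bar G$. For a lag $\tau\ge0$, define (with $0/0=0$)

$$\rho(\tau)=\int_\tau^\infty\bar G(y)\,dy,\qquad \varphi(\tau)=1-\rho(\tau),\qquad \sigma(\tau)^2=1-\int_0^\infty\frac{\bar G(y+\tau)^2}{\bar G(y)}\,dy .$$

Of the services in progress at a typical moment, a fraction $\varphi(\tau)$ end within $\tau$. In an infinite-server system with arrival rate $\lambda$, the error in forecasting the number of customers $\tau$ ahead from the elapsed service times has variance $\lambda\sigma(\tau)^2$. Such forecasts were studied by Duffield and Whitt (1997) and Whitt (1999).

A type can be protected against a surge in two ways. Servers with its skill can be kept idle on *standby*, or they can work on other types and be *recalled* as they finish. Amounts $u$ and $w$ of the two kinds supply $u+w\varphi(\tau)$ servers within a lag $\tau$. The following is the cheapest way to cover the forecast error at every lag, when a skill costs $b$ and idleness costs $\alpha$.

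**Definition 1.** For $\alpha\ge0$ and $b>0$, the *protection cost* is

$$\gamma(\alpha,b)=\min\{(\alpha+b)u+bw:\ u,w\ge0,\ \ u+w\varphi(\tau)\ge\sigma(\tau)\text{ for all }\tau>0\}.\tag{1}$$

**Proposition 1 (Properties of the protection cost).** *For every service-time distribution,*

$$\sqrt{b^2+\alpha b}\ \le\ \gamma(\alpha,b)\ \le\ \sqrt{b^2+2\alpha b}.$$

*Deterministic service attains the lower bound and exponential service attains the upper bound. In particular, $\gamma(0,b)=b$.*

### 2.1. Example 1: Exponential service

Here $\varphi(\tau)=1-e^{-\tau}$ and $\sigma(\tau)^2=1-e^{-2\tau}$, and (1) is solved by $(u,w)=(b/\gamma,\alpha/\gamma)$. Standby dominates when idleness is cheap. Some standby is always needed, because the forecast error initially grows like $\sqrt\tau$ while recalled servers arrive only linearly in $\tau$.

## 3. Optimal Flexibility Configurations without Pre-emption

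Section 3.1 shows where the submodularity argument breaks down. Sections 3.2 and 3.3 give the model and the main result. Section 3.4 treats fixed penalties.

### 3.1. A three-type example

Compare servers with skills $\{1\}$ and $\{1,2,3\}$ to servers with skills $\{1,2\}$ and $\{1,3\}$. The two pairs have the same affine cost, and the second can hold any set of customers that the first can. Now let a type-1 customer arrive. The first pair uses its dedicated server and can then accept a customer of any type. The second must give up type 2 or type 3, unless it may move the customer later. It therefore matters how the skills are divided between busy and idle servers.

### 3.2. The model

Customers of types $i=1,\dots,n$ arrive in independent Poisson streams with rates $\lambda_i$. Service times are independent, with the distribution of Section 2. A resource is a nonzero $r\in\{0,1\}^n$, and a server of this kind can serve type $i$ if $r_i=1$. Its cost per unit time is

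$$c(r)=a+\sum_i b_ir_i,\qquad a,b_i>0 .$$

The *standard costs* are $a=1-\delta$ and $b_i=\delta$, so that a dedicated server costs one and each further skill costs $\delta\in(0,1)$. A portfolio contains $K_r\in\mathbb Z_+$ servers of each kind $r$.

The system starts empty. A *policy* either assigns an arriving customer to an idle server with the right skill, for the whole service, or loses the customer. It may be randomized and use the entire history, but it learns a service time only when that service ends. A *pre-emptive* policy may also move customers between servers, without interruption or loss of work. Let $\ell_i$ be the upper limit, as $H\to\infty$, of the expected number of type-$i$ losses in $[0,H]$ divided by $H$. Given parameters $p_i>1$, we consider a penalty problem and a service-level problem:

$$\min\ \sum_r c(r)K_r+\sum_i p_i\ell_i,\tag{P}$$

$$\min\ \sum_r c(r)K_r\quad\text{s.t.}\quad \ell_i\le\sqrt{\lambda_i}/p_i\ \text{ for all } i.\tag{Q}$$

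The *safety cost* $S$ is the objective minus $\sum_i(a+b_i)\lambda_i$, which is the cost of carrying the mean load on dedicated servers. We compare the infima of $S$ over the following choices:

- $S_k$: all policies, and portfolios with at most $k$ skills per server ($S_\infty$ has no limit);
- $S_{\rm sim}$: all policies, and portfolios of similar flexibility, in which $K_r,K_s>0$ and $r\ge s$ imply $|r|\le|s|+1$;
- $S_{\rm pre}$: all pre-emptive policies and all portfolios.

### 3.3. Analysis

Put $L_i=\ln p_i$, $z_i=\sqrt{2\lambda_iL_i}$ and $Z=\sum_iz_i$. To first order, $z_i$ is the number of safety servers that type $i$ needs on its own (cf. Borst, Mandelbaum and Reiman, 2004).

**Assumption 1.** We consider a sequence of instances in which $a$ and $\bar G$ are fixed, the $b_i$ lie in a fixed interval $[b_{\min},b_{\max}]\subset(0,\infty)$, and, for a constant $\kappa$,

$$\min_iL_i\to\infty,\qquad \frac{\max_iL_i}{\min_iL_i}\le\kappa,\qquad \min_i\frac{\lambda_i}{L_i}\to\infty,\qquad\frac{\max_iz_i}{Z}\to0 .$$

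Thus service levels and volumes are high, and no type dominates. The volumes may be very unequal, and the number of types may grow arbitrarily slowly or quickly.

**Theorem 1.** *Under Assumption 1, the following hold for both (P) and (Q).*

1. *For each $k\in\{2,3,\dots\}\cup\{\infty\}$,*
$$S_k\sim\sum_i\gamma(a/k,b_i)\sqrt{2\lambda_i\ln p_i}.\tag{2}$$
2. *$S_{\rm sim}\sim S_2$.*
3. *$S_{\rm pre}\sim S_\infty\sim\sum_ib_iz_i$. With pre-emption, two skills per server attain this value.*

The term $a/k$ appears because an idle server with $k$ skills stands by for $k$ types at once. For standard costs and exponential service, (2) becomes

$$S_k\sim Z\sqrt{\delta^2+\frac{2\delta(1-\delta)}{k}},\qquad\text{so that}\qquad\frac{S_{\rm sim}}{S_\infty}\to\frac1{\sqrt\delta}.$$

For any other service-time distribution the limiting ratio is at least $\sqrt{(1+\delta)/(2\delta)}$, by Proposition 1. The table gives the limits of $S_k/Z$ for exponential service and $\delta=0.04$.

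| $k$ | 2 | 4 | 12 | 48 | $\infty$ |
|---|---|---|---|---|---|
| Without pre-emption | 0.200 | 0.144 | 0.089 | 0.057 | 0.040 |
| With pre-emption | 0.040 | 0.040 | 0.040 | 0.040 | 0.040 |

Dedicated servers alone give the value 1. So a second skill yields most of the possible saving, in line with Wallace and Whitt (2005), but it leaves five times the optimal safety cost.

The next result describes good portfolios. It also shows that the other common design, which uses only specialists and full generalists (Chevalier, Shumsky and Tabordon, 2004), does not close the gap.

**Proposition 2.** *Under Assumption 1, the following hold for both (P) and (Q).*

1. *Suppose that a sequence of portfolios and non-pre-emptive policies has $S\sim S_\infty$. Then its number of additional skills satisfies $\sum_r(|r|-1)K_r\sim Z$, and for every fixed $k$,*
$$\liminf\ \frac1Z\sum_{|r|>k}(|r|-1)K_r\ge\frac12 .$$
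*For exponential service the limit is one.*
2. *Suppose that the types are identical, costs are standard and $1/\delta$ is an integer. Then portfolios of only dedicated and fully flexible servers have $S\ge(1-o(1))\sqrt\delta\,Z$, even with pre-emption.*

Since $Z=o(\sum_i\lambda_i)$, almost all servers in an asymptotically optimal portfolio are dedicated. Yet, in the limit, at least half of its cross-training goes to servers whose number of skills grows without bound.

### 3.4. Extending the analysis to fixed penalties

The failure of similar flexibility does not depend on large penalties.

**Theorem 2.** *Consider (P) with $\lambda_i=\lambda$, $p_i=p>1$, standard costs and exponential service. There are $C,\delta_0>0$, depending only on $p$, such that for $\delta\le\delta_0$, $n\ge n_0(\delta)$ and $\lambda\ge\lambda_0(n,\delta)$:*

1. *$S_{\rm pre}\le Cn\delta\sqrt{\lambda\ln(1/\delta)}$.*
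2. *$\frac1{15}n\sqrt{\lambda\delta}\le S_\infty\le Cn\sqrt{\lambda\delta}$. The upper bound needs at most $4\ln^2(1/\delta)$ skills per server.*
3. *$S_k\ge\frac13n\sqrt{\lambda\delta\ln(1/\delta)/k}$ for every finite $k\ge2$, and $S_{\rm sim}$ obeys this bound with $k=2$.*

As $\delta\to0$, the pre-emptive model understates the safety cost by an unbounded factor, and any fixed number of skills is suboptimal by an unbounded factor. The portfolio in part 2 has layers of servers with $1,2,4,16,64,\dots$ skills, and the layers shrink geometrically. Layered overflow goes back to telephone gradings (Syski, 1960). Geometric layers also appear in hashing without reordering (Farach-Colton, Krapivin and Kuszmaul, 2024).

## 4. Conclusion

Submodularity compares the sets of customers that two portfolios can hold. Without pre-emption one must also ask how quickly a portfolio can change what it holds, and (1) prices this requirement. In the regimes studied here, it pays to place many skills on a few servers that are kept in reserve.

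Our results concern the safety cost, which is of lower order than the total cost. They are asymptotic, and we give no rate of convergence. Systems with few types, waiting costs or type-dependent service times remain open.

## Appendix. Proofs

Under Assumption 1, "eventually" means for all sufficiently late instances. Such statements, and all $o(\cdot)$ terms, are uniform over types, portfolios and policies. We drop the index $i$ when one type is fixed.

**Proof of Proposition 1.** Put $\pi(y)=\bar G(y+\tau)/\bar G(y)\in[0,1]$. Under the probability measure $\bar G(y)\,dy$ it has mean $\rho$, so its second moment lies in $[\rho^2,\rho]$. Hence

$$\sqrt\varphi\le\sigma\le\sqrt{2\varphi-\varphi^2},$$

with equality on the left for deterministic service and on the right for exponential service.

The objective in (1) is $(\alpha+b)(u+w\varphi_0)$, where $\varphi_0=b/(\alpha+b)$. Since $\varphi$ takes every value in $(0,1)$, a feasible pair has $u+w\varphi_0\ge\sqrt{\varphi_0}$, and also $u+w\ge1$. The tangent at $\varphi_0$ to the concave increasing function $\sqrt{2\varphi-\varphi^2}$ is feasible. This gives both bounds. In each of the two special cases, both arguments apply to the same curve. ■

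### A.1. The shadow system

Give every customer, lost or not, a service time, and extend the arrival streams to negative times. Let $X_i(t)$ be the number of type-$i$ customers who would be present with infinitely many servers. These *shadow* processes are stationary and independent, and $X_i(t)$ is Poisson with mean $\lambda_i$. A policy can track them by simulating the customers that it does not serve. Let $F_i(t,\tau)$ be the conditional mean of $X_i(t+\tau)$ given the shadow history up to $t$, and let $\xi_i(t,\tau)=X_i(t+\tau)-F_i(t,\tau)$.

**Lemma 1.** *Let $\lambda\ge1$ and $y>0$.*

*(a) Each of $\mathbb P(|X(t)-\lambda|\ge y)$ and $\mathbb P(F(t,\tau)-\lambda\ge y)$ is at most $2e^{-y^2/(2\lambda+y)}$. Also, $\mathbb P(\xi(t,\tau)\ge y)\le e^{-y^2/(2\lambda\sigma(\tau)^2+y)}$.*

*(b) $\mathbb P(\max_{t\le s\le t+h}|X(s)-X(t)|\ge y)\le4e^{-y^2/(8\lambda h+2y)}$.*

*(c) Suppose that a type has $D\ge\lambda-B$ dedicated servers, where $B\ge\sqrt\lambda$, and loses customers only when they are all busy. Let $h\le1$ and $\bar G(h)\ge1/2$. If a loss occurs in $(t,t+h]$ with probability at most $q$, then for each $m\ge2$ the expected number of losses there is at most $C_mBq^{1-1/m}$. Here $C_m$ depends only on $m$.*

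*Proof.* (a) The ages of the customers present at $t$ form a Poisson process with intensity $\lambda\bar G(y)\,dy$. A customer of age $y$ stays until $t+\tau$ with probability $\pi(y)$. Given the history, $\xi$ is thus a sum of independent centered Bernoulli variables and a centered Poisson variable of variance $\lambda\varphi$, which counts new arrivals. Its conditional variance is

$$v=\lambda\varphi+\sum_{\text{ages }y}\pi(y)(1-\pi(y)),\qquad\mathbb Ev=\lambda\sigma^2,\quad \operatorname{Var}v\le\lambda.\tag{3}$$

Unconditionally, $\xi$ is a centered compound Poisson variable with jumps in $[-1,1]$. Bernstein's inequality gives the bounds for $\xi$ and $X$. By Jensen's inequality, the exponential moments of $F$ are at most those of $X$.

(b) Arrivals and departures each form a Poisson process of rate $\lambda$. Apply the maximal form of Bernstein's inequality to each, with deviation $y/2$.

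(c) Let $M$ be the maximum of $X$ on $[t,t+h]$. Count the customers who are lost in the interval and are still in the shadow at $t+h$. The mean of this count is at least half the expected number of losses. All counted customers are in the shadow at the time of the last loss, together with $D$ customers in service. So the count is at most $(M-\lambda)^++B$, and it is zero if there is no loss. By (a) and (b), $(M-\lambda)^+$ has $L^m$ norm $O(\sqrt\lambda)$. Hölder's inequality completes the proof. ■

We also use Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\epsilon>0$ there is $C_\epsilon$ with the following property. If $\xi$ is a sum of independent centered variables bounded by one, with variance $v$, and $C_\epsilon\sqrt v\le y\le v/C_\epsilon$, then

$$\mathbb P(\xi\ge y)\ge e^{-(1+\epsilon)y^2/(2v)}.\tag{4}$$

By binomial approximation, $\xi$ may also include a centered Poisson summand.

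### A.2. Proof of Theorem 1: lower bounds

Fix a portfolio and a policy. Choose horizons $H\to\infty$ along which, for every type $j$ and server $e$, the expected rate of assignments of $j$ to $e$ converges to a limit $f_{je}$. Time averages are taken along these horizons. A service time is independent of the decision to start it. Hence the time-average probability that $e$ serves one type-$j$ customer throughout $[t,t+\tau]$ is $f_{je}\rho(\tau)$. Define

$$\hat\ell_i=\lambda_i-\sum_ef_{ie}\le\ell_i,\qquad I_e=1-\sum_jf_{je}\ge0,\qquad I=\sum_eI_e,$$

$$U_i=\sum_{e\text{ with skill }i}I_e,\qquad W_i=\sum_{e\text{ with skill }i}\ \sum_{j\ne i}f_{je}.$$

The number of servers with skill $i$ is $N_i=\lambda_i-\hat\ell_i+U_i+W_i$, and the total number of servers is $\sum_i(\lambda_i-\hat\ell_i)+I$. Therefore

$$\sum_rc(r)K_r-\sum_i(a+b_i)\lambda_i=aI+\sum_ib_i(U_i+W_i)-\sum_i(a+b_i)\hat\ell_i.\tag{5}$$

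Let $Q_i(t)$ count the type-$i$ customers who are in the shadow but not in service. Its time-average mean is $\hat\ell_i$.

Call type $i$ *well served* if $\ell_i\le L_i\sqrt{\lambda_i}/p_i$, which implies $\ell_i=o(z_i)$. In (Q) all types are well served. In (P) any other type eventually pays a net penalty of

$$p_i\ell_i-(a+b_i)\hat\ell_i\ge L_i\sqrt{\lambda_i}/2,\tag{6}$$

which exceeds any fixed multiple of $z_i$.

**Lemma 2.** *Fix $\tau>0$ and $\eta>0$. Eventually, every well-served type satisfies $U_i+\varphi(\tau)W_i\ge(\sigma(\tau)-\eta)z_i$.*

*Proof.* Suppose not, so that $\eta<\sigma$. Draw $t$ uniformly from $[0,H]$. Let $O$ count the servers with skill $i$ that serve one customer of another type throughout $[t,t+\tau]$, and put $Y=N-O-F(t,\tau)$. Counting the busy servers at time $t+\tau$ gives

$$Q(t+\tau)\ge\xi(t,\tau)-Y.\tag{7}$$

Let $\mathcal G$ be generated by $t$, the real and shadow histories up to $t$, and the service times of the other types. Then $Y$ is $\mathcal G$-measurable. Since the policy does not anticipate, the law of $\xi$ given $\mathcal G$ is the one described before (3).

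In particular, (7) gives $\mathbb E[Q(t+\tau)\mid\mathcal G]\ge Y^-$, so $\limsup_H\mathbb EY^-\le\hat\ell$. Also,

$$\mathbb EY\to N-\rho W-\lambda=U+\varphi W-\hat\ell .$$

Hence $\mathbb EY^+<(\sigma-\eta)z$ for large $H$. By Markov's inequality, $Y\le(\sigma-\eta/2)z$ with probability at least $\eta/2$. By (3) and Chebyshev's inequality, with probability at least $\eta/4$ we have in addition $|v-\lambda\sigma^2|\le\lambda^{3/4}$.

On this event, apply (4) with $y=(\sigma-\eta/4)z$. This is allowed because $L\to\infty$ and $L/\lambda\to0$. As $y^2/(2v)\le(1+o(1))(1-\eta/4)^2L$, we eventually obtain

$$\mathbb P(\xi\ge y\mid\mathcal G)\ge e^{-(1-\eta/4)L}.$$

When $\xi\ge y$ as well, (7) gives $Q(t+\tau)\ge\eta z/4$. Thus $\hat\ell\ge(\eta/4)^2ze^{-(1-\eta/4)L}$. This eventually exceeds $L\sqrt\lambda e^{-L}$, a contradiction. ■

*At most $k$ skills.* Put $\alpha=a/k$ and $C_0=1+a/b_{\min}$. Then $aI\ge\alpha\sum_iU_i$. By (5) and (6), it suffices to show that each well-served type has

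$$(\alpha+b_i)U_i+b_iW_i\ge(\gamma(\alpha,b_i)-o(1))z_i.\tag{8}$$

This is immediate if $W_i>C_0z_i$, because $\gamma(\alpha,b_i)\le\alpha+b_i$. Otherwise, fix $\eta>0$. Choose finitely many lags such that each point $(\varphi(\tau),\sigma(\tau))$ is within $\eta$, in both coordinates, of the point of a chosen lag. By Lemma 2, the pair $(U_i/z_i+(2+C_0)\eta,\ W_i/z_i)$ is eventually feasible in (1). As $\eta$ is arbitrary, (8) follows.

*Similar flexibility.* We may assume $S=O(Z)$. Then (5) gives $\sum_iW_i=O(Z)$ and $\sum_i\hat\ell_i=O(Z)$. Let $\mathcal D$ be the set of types that have a dedicated server. The other types are served only by flexible servers, so

$$\sum_{i\notin\mathcal D}(\lambda_i-\hat\ell_i)\le\sum_iW_i .$$

Since $z_i=o(\lambda_i)$, this gives $\sum_{i\notin\mathcal D}z_i=o(Z)$. A server with a skill in $\mathcal D$ has at most two skills, so $I\ge\frac12\sum_{i\in\mathcal D}U_i$. Now use (8) with $\alpha=a/2$. Part 2 then follows from part 1, because $S_{\rm sim}\le S_2$.

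*Pre-emption.* Take any set of types, with total arrival rate $\lambda$ and total loss rate $\ell$, and suppose that $N$ servers have a skill in the set. At most $N$ of its shadow customers are in service. So, under any pre-emptive policy,

$$\ell\ge\mathbb E(\mathrm{Poisson}(\lambda)-N)^+\ge\lambda-N.\tag{9}$$

By (4), a well-served type has $N_i\ge\lambda_i+(1-o(1))z_i$. Every type has $N_i\ge\lambda_i-\ell_i$, and there are at least $\sum_i(\lambda_i-\ell_i)$ servers. Types that are not well served pay as in (6). Hence $S_{\rm pre}\ge(1-o(1))\sum_ib_iz_i$. ■

### A.3. Proof of Theorem 1: upper bounds

**Lemma 3.** *Fix $k\ge2$ and $C,\theta>0$, and let $0\le d_i\le Cz_i$. There is a list of $k$-element sets of types, with repetitions allowed, such that:*

- *type $i$ lies in $d_i'\le d_i$ sets, where $\sum_i(d_i-d_i')=o(Z)$;*
- *any two types $i,j$ lie together in at most $\theta\min(z_i,z_j)$ sets.*

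*Proof.* Add sets while the two upper limits allow it. Call a pair *full* if it can share no further set. Eventually a full pair shares at least $\frac\theta2\min(z_i,z_j)\ge\theta z_iz_j/(2z_{\max})$ sets. So the types $j$ that form a full pair with a given $i$ have total weight $\sum z_j\le2kCz_{\max}/\theta$.

Consider the types with $d_i'\le d_i-1$ at the end. If their total weight exceeded $k(1+2kC/\theta)z_{\max}$, we could pick $k$ of them with no full pair and add another set. So their weight is $o(Z)$. Finally, $n=o(Z)$. ■

Fix a finite $k$ and $\eta\in(0,1)$. Let $(u_i,w_i)$ solve (1) for $(a/k,b_i)$. Comparison with the feasible pair $(1,0)$ gives $u_i\le1$ and $w_i\le C_0$. Let $\bar\nu<\infty$ be the expected number of service times needed for their sum to reach one. Choose constants $\theta$, $h$, $R$, and a multiple $T\ge3$ of $h$, such that

$$\theta=\frac{\eta^3}{20\kappa},\qquad h\le\frac{\eta^2}{16\kappa},\qquad\bar G(h)\ge\frac12,\qquad \max\Big\{C_0h,\ \frac{C_0}R,\ 3C_0\bar\nu\rho(T-2)\Big\}\le\frac\eta{10}.$$

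**The portfolio.** Apply Lemma 3 with $d_i=u_iz_i$, and buy one *standby* server for each set. Let $A_i$ of them have skill $i$.

Apply the lemma again with pairs and $d_i=w_iz_i$. For each pair $\{i,j\}$ in the list, buy two servers with these skills. One has *home* $i$ and *guest* $j$, and the other has the roles reversed. Type $i$ is then the home of $V_i$ servers and the guest of $V_i$ servers.

Finally, buy

$$D_i=\lceil\lambda_i+8\eta z_i-V_i+(u_iz_i-A_i)+(w_iz_i-V_i)\rceil$$

dedicated servers. For all $x\in[0,1]$,

$$D_i+V_i\ge\lambda_i+8\eta z_i,\qquad D_i+V_i+A_i+xV_i\ge\lambda_i+(u_i+xw_i+8\eta)z_i.\tag{10}$$

The portfolio costs

$$\sum_i\big[(a+b_i)(D_i+V_i)+b_iV_i+(a/k+b_i)A_i\big]\le\sum_i\big[(a+b_i)(\lambda_i+8\eta z_i)+\gamma(a/k,b_i)z_i\big]+o(Z).$$

It remains to find a policy with $\ell_i\le\sqrt{\lambda_i}/p_i$. Such a policy is feasible in (Q) and pays a penalty $o(Z)$ in (P).

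**The policy.** Call $0,h,\dots,T$ the *lags*. At a time $s\in h\mathbb Z$, type $i$ *signals* if $F_i(s,\tau)>\lambda_i+\eta z_i$ for some lag $\tau$. For $t\in h\mathbb Z$, it is *on alert* during $(t,t+h]$ if it signalled in $[t-T,t]$. Alerts depend only on a type's own shadow, so they are independent across types.

Each type-$i$ customer independently receives at most one label. The label is a given server with home $i$ with probability $R/\lambda_i$, which is possible because eventually $RV_i\le\lambda_i$. For each such server, the policy simulates a stationary *copy* that accepts every customer with its label who finds it idle. The copies are independent single-server loss systems, and each starts services at rate $R/(1+R)$.

An arriving type-$i$ customer takes the first available option below, and is otherwise lost.

1. The server on its label, if the copy accepts the customer, the server is idle, and the server's guest is not on alert.
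2. An idle dedicated server.
3. If $i$ is on alert, an idle standby server with skill $i$ or an idle server with guest $i$. We call such a customer a *borrower*.

**Good events.** Fix $i$ and $t\in h\mathbb Z$ with $t\ge2T$. Call a type *active* if it signalled in $[t-3T,t]$. An inactive type is never on alert during $(t-2T,t+h]$. Consider the following events.

- (G1) $X\le X(t)+\eta z$ throughout $[t,t+h]$.
- (G2) At most $\eta z$ flexible servers with skill $i$ have another skill that is active.
- (G3) At most $\eta z$ flexible servers with skill $i$ hold, at time $t-T$, a borrower of age at least $T$.
- (G4) For all but $\eta z$ servers with home $i$, the copy serves throughout $[t,t+h]$ a customer who arrived in $(t-T,t]$.
- (G5) For each lag $\tau$, at most $V\rho(\tau)+\eta z$ servers with guest $i$ have a copy that serves one customer throughout $[t-\tau,t]$.
- (G6) $X(t)\le\lambda+(1+\eta)z$, and $\xi(t-\tau,\tau)\le(\sigma(\tau)+\eta)z$ for each positive lag $\tau$.

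Write $L_*=\min_jL_j$ and $L^*=\max_jL_j$. We claim that each of (G1)–(G5) eventually fails with probability at most $e^{-3L^*}$. For (G1) this follows from Lemma 1(b) and the choice of $h$.

For (G2), Lemma 1(a) shows that each type is active with probability at most $q=e^{-0.9\eta^2L_*}$. At most $3\theta z$ servers have both skill $i$ and a given other skill $j$. Summed over $j$, these numbers are at most $(k+2C_0)z$. By independence and Chernoff's bound, (G2) fails with probability at most

$$\big(e(k+2C_0)q/\eta\big)^{\eta/(3\theta)}\le e^{-3L^*}.$$

For the other three events, note that $z/L^*\to\infty$. So a binomial variable with $O(z)$ trials exceeds its mean by $\eta z/2$ with probability $o(e^{-3L^*})$. In (G5), each copy is counted with probability at most $\rho(\tau)$. In (G4), each copy fails with probability

$$1-\frac R{1+R}\big(\rho(h)-\rho(T+h)\big)\le \frac1R+h+\rho(T),$$

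so the mean number of failures is at most $3\eta z/10$.

For (G3), give each server an independent stack of service times for each window $[m,m+1)$, $m\in\mathbb Z_+$. Borrowers who start on that server in that window draw from the stack in order. This does not change the law of the system. They use at most the entries needed for the sum to reach one. By Wald's identity, one of these entries exceeds $y$ with probability at most $\bar\nu\bar G(y)$. A borrower counted in (G3) started in a window $m\le t-2T$ and has a service time above $t-T-m-1$. Summing over $m$ gives a probability of at most $\bar\nu\rho(T-2)$ for each server. These bounding events are independent across the at most $3C_0z$ servers, which proves the claim.

By Lemma 1(a) and $\sigma\le1$, each inequality in (G6) fails with probability at most $e^{-((1+\eta)^2-o(1))L}$. So eventually all six events hold with probability at least $1-e^{-(1+\eta)L}$.

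**No losses on the good events.** Call a server *clean* if it is counted in neither (G2) nor (G3). A clean server holds no borrower of another type during $[t-T,t+h]$. Indeed, such a borrower would have started by time $t-2T$, and the server would be counted in (G3).

Take a clean server with home $i$ whose copy is as in (G4). Any home customer on the server is also on its copy. So the server was idle when the customer in (G4) arrived, and its guest was not on alert. It therefore took that customer. Hence at least $V-3\eta z$ home servers hold type-$i$ customers throughout $[t,t+h]$.

Suppose that a type-$i$ customer is lost in $(t,t+h]$.

If $i$ is not on alert, then $X\le\lambda+2\eta z$ on this interval by (G1). But at the loss at least $D+V-3\eta z\ge\lambda+5\eta z$ type-$i$ customers are in service, a contradiction.

If $i$ is on alert, let $t-\tau$ be its first signal in $[t-T,t]$. It is on alert throughout $(t-\tau,t+h]$, so the servers with guest $i$ take no new home customers in that time. At the loss, all dedicated, standby and guest servers of type $i$ are busy. By (G2)–(G5) and (10), the number of type-$i$ customers in service is at least

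$$D+(V+A-3\eta z)+(V\varphi(\tau)-\eta z)\ge\lambda+(u+w\varphi(\tau)+4\eta)z.\tag{11}$$

If $\tau<T$, there was no signal at $t-\tau-h$. Then (G6) and the constraint in (1) give

$$X(t)\le\lambda+(\sigma(\tau+h)+2\eta)z\le\lambda+(u+w\varphi(\tau)+3\eta)z .$$

If $\tau=T$, the same final bound follows from (G6) and $1\le u+w\le u+w\varphi(T)+\eta$. By (G1), $X$ stays at or below the right side of (11). This is a contradiction, because the shadow also contains the lost customer.

Now apply Lemma 1(c) with $B=C_0z$ and $m$ large. Eventually,

$$\ell_i=O\big(z_ie^{-(1+\eta/2)L_i}\big)\le\sqrt{\lambda_i}/p_i .$$

Letting $\eta\to0$ proves (2) for finite $k$. The case $k=\infty$ follows from $S_\infty\le S_k$ and Proposition 1.

**Pre-emption.** Use the same construction with $(u_i,w_i)=(0,1)$. It has at most two skills per server, and its cost exceeds $\sum_i(a+b_i)\lambda_i$ by at most $\sum_ib_iz_i+O(\eta)Z$. Add a fourth option. A customer whose type $i$ is on alert may borrow a server with guest $i$ by moving that server's home customer to an idle dedicated server.

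Borrowers are never moved, and home customers are moved only when the guest is on alert. So the probability bounds, the statements about clean servers, and the case without an alert are unchanged.

Suppose that type $j$ is not on alert and satisfies its own events (G1)–(G4). Then at most $\lambda_j+5\eta z_j-V_j<D_j$ of its dedicated servers are busy during $(t,t+h]$, so a move is always possible. By Markov's inequality, except with probability $4e^{-3L^*}/\eta$, at most $\eta z$ servers with guest $i$ have a home type that violates (G1)–(G4). By (G2), at most $\eta z$ have a home type on alert. At a loss during an alert, the number of type-$i$ customers in service is therefore at least

$$D+(V-3\eta z)+(V-2\eta z)\ge\lambda+(1+3\eta)z .$$

This contradicts (G1) and (G6). We conclude by Lemma 1(c) as before. ■

### A.4. Proof of Proposition 2

*Part 1.* By (6), the types that are not well served have total weight $\sum z_i=o(Z)$. The others have $U_i+W_i\ge(1-o(1))z_i$ by (8) with $\alpha=0$. Comparing (5) with $S\sim\sum_ib_iz_i$ gives

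$$I=o(Z),\qquad\sum_i|U_i+W_i-z_i|=o(Z).$$

Hence $\sum_r(|r|-1)K_r=\sum_i(U_i+W_i)-I\sim Z$. Summing Lemma 2 over types gives, for any lag with $0<\varphi<1$,

$$\liminf\frac1Z\sum_iU_i\ge\frac{\sigma-\varphi}{1-\varphi}\ge\frac{\sqrt\varphi}{1+\sqrt\varphi}.$$

As $\varphi\uparrow1$, the last term tends to $1/2$. For exponential service the middle term tends to one. To finish, note that $\sum_iU_i\le kI+\sum_{|r|>k}(|r|-1)K_r$.

*Part 2.* Let $s=1/\delta$. With $D_i$ dedicated and $m$ fully flexible servers, the safety cost before penalties is

$$\sum_i(D_i-\lambda+\delta m)+(1-\delta)m .$$

Split the well-served types into groups of $s$, leaving fewer than $s$ over. By (9) and (4), the terms of each group sum to at least $(1-o(1))\sqrt s\,z=(1-o(1))s\sqrt\delta\,z$. By (9), the terms of all ungrouped types, together with $(1-\delta)m$, sum to at least minus their total loss rate. Each ungrouped type that is not well served pays $(p-1)\ell_i\ge z$. The result follows because $n\to\infty$. ■

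### A.5. Proof of Theorem 2

We take $\delta\le\min(1/2,p-1)$ and use the time averages of Section A.2.

**Lemma 4.** *Let service be exponential, and take any set of $N$ servers. Let $\bar Y$ be the mean number of them that are idle, and let $\omega$ be the rate of type-$i$ customers who are not assigned to them. If $0<B\le\lambda$ and $N\le\lambda+B$, then $\omega\ge\frac B2e^{-2B\bar Y/\lambda}$.*

*Proof.* Let $Y(t)$ be the number idle. Put $g=e^{-\theta Y}\le1$, where $e^\theta=(1+B/\lambda)^2$, and let $\bar g$ be its time-average mean, passing to a subsequence if needed. Completions occur at rate at most $N$ and multiply $g$ by $e^{-\theta}$. Assignments multiply it by $e^\theta$. The average drift of $g$ is zero, so

$$N(1-e^{-\theta})\bar g\ge(e^\theta-1)(\lambda\bar g-\omega).$$

Thus $\omega\ge(\lambda-Ne^{-\theta})\bar g\ge B\bar g/2$. Finally, $\bar g\ge e^{-\theta\bar Y}$ by Jensen's inequality, and $\theta\le2B/\lambda$. ■

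**Lower bounds.** With at most $k$ skills, (5) gives

$$S\ge\sum_i\Big[\frac{U_i}{2k}+\delta(U_i+W_i)+(p-1)\hat\ell_i\Big].$$

Suppose that some bracket is below $s=\frac13\sqrt{\lambda\delta\ln(1/\delta)/k}$. Then $U_i\le2ks$ and $N_i\le\lambda+s/\delta$. Apply Lemma 4 to the servers with skill $i$, with $B=s/\delta$. It gives $\hat\ell_i\ge s\delta^{-5/9}/2$, which is a contradiction for small $\delta$.

For an arbitrary portfolio, let $\bar Y_i$ and $\omega_i$ refer to the dedicated servers of type $i$. There are at most $\lambda+\bar Y_i$ of these. Since $\sum_iW_i\ge\sum_i(\omega_i-\hat\ell_i)$, equation (5) gives

$$S\ge\sum_i(\bar Y_i/2+\delta\omega_i).$$

If $\bar Y_i\le\sqrt{\lambda\delta}$, Lemma 4 with $B=\sqrt{\lambda/\delta}$ gives $\delta\omega_i\ge\sqrt{\lambda\delta}/15$. This proves the lower bound in part 2.

If some type has no dedicated server, then $S\ge\delta\lambda$, which exceeds the bound in part 3 for large $\lambda$. Any other portfolio of similar flexibility has at most two skills per server. This proves part 3.

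**Upper bound in part 2.** Put $\Delta=\sqrt{\lambda\delta}$ and $\Gamma=\Delta/\delta$, and take $\lambda$ so large that $\Delta\ge1$. Period $t$ is the interval $(t\delta,(t+1)\delta]$. Constants $C$ below are absolute.

*Targets.* Let $x_i(t)$ be $X_i(t\delta)-\lambda$, truncated to $[-\Gamma,\Gamma]$. Put $y_i(0)=x_i(0)$, and let $y_i(t)$ be the point within $\Delta$ of $y_i(t-1)$ that is nearest to $x_i(t)$. While $y_i$ remains below $x_i$ it rises by $\Delta$ in each period, and symmetrically when it remains above. Hence

$$|x_i(t)-y_i(t)|\le\max_{0\le m\le t}\big(|x_i(t)-x_i(t-m)|-m\Delta\big).$$

By Lemma 1(b), the $m$th term is at least $s\Delta$ with probability at most $4e^{-(s+m)/10}$. Call $X_i-\lambda-y_i(t)$ the *excess* of type $i$ in period $t$. Summing over $m$, and using Lemma 1 again for the truncation and for the change within the period, we get

$$\mathbb P(\text{the excess reaches }s\Delta\text{ in period }t)\le Ce^{-s/20},\qquad 2\le s\le1/\delta.\tag{12}$$

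Also $|\mathbb Ex_i(t)|\le\lambda/(4\Gamma)\le\Delta$, so $\mathbb Ey_i(t)\le(C_1-1)\Delta$ for an absolute $C_1$. By Hoeffding's inequality, the average $\bar y(t)$ of the targets exceeds $C_1\Delta$ with probability at most $e^{-n\delta^2/2}$.

Let $J=\lceil\log_2\ln(1/\delta)\rceil$, and let $\beta\ge50$ be a large absolute integer. Take $\delta$ so small that $\beta2^{J+1}\le1/\delta$. For $1\le l\le J$, type $i$ *calls level $l$* whenever its excess, counting an arriving customer, is at least $\beta2^l\Delta$. By (12), for large $\beta$ the probability of such a call in $\beta16^{l+1}+1$ given periods is at most $4^{-l-1}$.

*Pools and quotas.* Each pair $\{i,j\}$ has a pool of $\lceil(20\Gamma+2\Delta)/n\rceil+2$ servers. In period $t$, the quota of type $i$ in this pool is $(10\Gamma+y_i(t)-y_j(t))/n$.

For $1\le l\le J$, each set of $4^l$ types has a level-$l$ pool, so each type belongs to $\nu_l=\binom{n-1}{4^l-1}$ of them. Every member has a base quota $8^{-l}\Gamma/\nu_l$. At most one member, the *holder*, also has a bonus, whose full size is $\beta2^{l+2}\Delta/\nu_l$. The size of the pool is the sum of the base quotas and one full bonus, rounded up, plus $4^l$.

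A type that calls level $l$ becomes the holder of each of its level-$l$ pools that has none. Its bonus is then set to full size in all the level-$l$ pools that it holds. At the start of each period, each positive bonus falls by $\delta/4$ times the base quota. A holder is released after a whole period with zero bonus. So a holder in period $t$ has called level $l$ in one of the periods $t-\beta16^{l+1},\dots,t$.

Each type also has

$$D=\Big\lceil\lambda+(2\beta+C_1)\Delta-10\Gamma(1-1/n)-\sum_{l=1}^J8^{-l}\Gamma\Big\rceil$$

dedicated servers. A customer takes a dedicated server if possible. Otherwise it takes an idle server in a pool where its type is below quota.

Rounding is negligible for large $\lambda$. Apart from it, the number of servers per type is at most $\lambda+(2\beta+C_1+1+\sum_l4\beta2^{-l})\Delta$. The number of skills on flexible servers, per type, is at most

$$20\Gamma+2\Delta+\sum_{l=1}^J\big(2^{-l}\Gamma+\beta2^{l+2}\Delta\big)\le C\Gamma .$$

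So the portfolio costs at most $n(\lambda+C\Delta)$. No server has more than $4^J\le4\ln^2(1/\delta)$ skills.

*The quotas can be honored.* Fix a pool and a member, and let $q(t)$ be its quota at the end of period $t$. Quotas do not fall within a period, and $q(t+1)\ge(1-\delta/4)q(t)$. They lie in $[c'\sqrt\lambda,C'\sqrt\lambda]$, where $c',C'>0$ depend on $n$ and $\delta$.

Suppose that the member has more than $\lceil q(t-1)\rceil$ customers in the pool at the start of period $t$. Let $s$ be the last period in which it placed one there. At the end of period $s$ it had at most $\lceil q(s)\rceil$. So $m=t-1-s\ge1$, and more than

$$q^*=\max\{(1-\delta/4)^mq(s),\ c'\sqrt\lambda\}$$

of these customers survived $m$ periods. For fixed $s$, the number of survivors is conditionally binomial, with mean at most $e^{-m\delta}\lceil q(s)\rceil\le(1-\delta/8)q^*$. By Chebyshev's inequality the probability is $O(e^{-m\delta}/\sqrt\lambda)$, for fixed $n$ and $\delta$. Summed over $m$, pools and members, this tends to zero as $\lambda\to\infty$, uniformly in $t$.

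Outside this event, during period $t$ each member occupies at most the larger of $q(t-1)$ and its current quota, rounded up. These bounds sum to at most the size of the pool. So a type that is below quota always finds an idle server.

*Losses.* For large $n$, and then large $\lambda$, the following all hold with probability at least $1-\delta^4$:

- the quotas are honored in period $t$, and $\bar y(t)\le C_1\Delta$;
- the excess of type $i$ stays below $\beta2^{J+1}\Delta$, by (12);
- for each $l$, at most a fraction $4^{-l}/2$ of the other types called level $l$ in periods $t-\beta16^{l+1},\dots,t$, by Hoeffding's inequality.

By the last condition, other types hold at most half of the level-$l$ pools of type $i$. So a call of level $l$ gives type $i$ bonuses that total at least $\beta2^{l+1}\Delta$.

At a loss, type $i$ fills its dedicated servers and all its quotas. Its pair quotas total $10\Gamma(1-1/n)+y_i(t)-\bar y(t)$. Its excess is therefore greater than $2\beta\Delta$ plus its bonuses. In particular, the excess lies in $[\beta2^l\Delta,\beta2^{l+1}\Delta)$ for some $1\le l\le J$. But then level $l$ has been called and the bonuses alone exceed the excess, a contradiction.

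Lemma 1(c), with $h=\delta$, $B=11\Gamma$ and $m=2$, now gives $\ell_i\le C\Gamma\delta=C\Delta$. This proves part 2.

**Part 1.** Let $B=C_2\sqrt{\lambda\ln(1/\delta)}$, with $C_2$ a large absolute constant. Give each pair $\lceil4B/n\rceil+2$ servers, and give each type $\lceil\lambda+\delta\sqrt\lambda-2B(1-1/n)\rceil$ dedicated servers. This costs at most $n(\lambda+C\delta B)$.

If $m_i$ type-$i$ customers are in service, put $x_i=\max(m_i-\lambda,-B)$. Admit a customer exactly when, after admission, a dedicated server can hold it or both $x_i\le B$ and $\sum_jx_j\le n\delta\sqrt\lambda$. For $n\ge3$ and small $\delta$ there are fewer than $\lambda-B$ dedicated servers per type. Keeping these filled first, the first condition only admits customers who leave $x$ unchanged. So all $x_j\le B$ and $\sum_jx_j\le n\delta\sqrt\lambda$ at all times. Every such state can be served with pre-emption, by letting type $i$ use $\lceil(2B+x_i-x_j)/n\rceil$ servers of the pool $\{i,j\}$.

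A type-$i$ loss in an interval of length $1/2$ requires that one of the following hold at some moment:

$$X_i>\lambda+B,\qquad\sum_j(X_j-\lambda)>\tfrac12n\delta\sqrt\lambda,\qquad\sum_j(\lambda-B-X_j)^+>\tfrac12n\delta\sqrt\lambda .$$

By Lemma 1(a) and (b), the maximum of $|X_j-\lambda|$ on the interval exceeds $y\le\lambda$ with probability at most $6e^{-y^2/(20\lambda)}$. For large $C_2$, this bounds the probability of the first event by $\delta^4/3$. With Markov's inequality it does the same for the third. For large $n$, the same estimate applied to the merged stream bounds the second. Lemma 1(c) gives $\ell_i\le CB\delta^2$, which proves part 1. ■
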